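# The Bakry–Émery Rate for Gradient Flows of Power Entropies: The Threshold $p=14/11$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flows of the power entropy of order $p$ relative to a probability measure $\pi=e^{-V}dx$ on $\mathbb R^d$ with $\nabla^2V\ge\kappa\,\mathrm{Id}$, $\kappa>0$. We prove that the Otto–Wasserstein Łojasiewicz inequality holds for all such targets with the Bakry–Émery constant $2\kappa$ if and only if $1\le p\le 14/11$. A theorem of Mielke and Zhu asserts this constant for $1\le p\le2$. Our counterexample is a one-dimensional Gaussian, and our positive result gives the exact range in which their statement is true. For $1<p<14/11$ we obtain a dimension-free quadratic remainder whose coefficient is optimal up to a universal factor. In the same open interval, the spherical Hellinger–Kantorovich flow with transport weight $\alpha$ and reaction weight $\beta$ satisfies the inequality with the best possible constant $2\alpha\kappa+2\beta$, provided $\beta/(\alpha\kappa)$ is below a threshold depending only on $p$. For every other $p$, this constant fails for the Gaussian target whenever $\beta>0$.

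**MSC (2020).** Primary: 49Q22. Secondary: 26D10, 35B40.

## 1 Introduction

In the formalism of Otto (2001), a dissipative equation is specified by an energy and a geometry. Linearizing at the equilibrium gives an upper limit for the decay rate of the energy. For the Kullback–Leibler (KL) divergence in the Otto–Wasserstein geometry, Bakry and Émery (1985) showed that the condition

$$\pi=e^{-V}dx\in\mathcal P(\mathbb R^d),\qquad V\in C^2,\qquad \nabla^2V\ge\kappa\,\mathrm{Id},\qquad \kappa>0, \tag{BE}$$

yields the global rate $2\kappa$. For the Gaussian with covariance $\kappa^{-1}\mathrm{Id}$, this is the linearized rate. This paper determines how far the energy can be moved within the family of power entropies before that rate is lost.

**Łojasiewicz inequalities for power entropies.** Let
$$\varphi_p(t)=\frac{t^p-pt+p-1}{p(p-1)},$$
extended by continuity to $p=0,1$. The KL divergence corresponds to $p=1$ and the $\chi^2$-divergence to $p=2$. For a probability density $r$ with respect to $\pi$, set

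$$
\begin{aligned}
D_p(r)&=\int\varphi_p(r)\,d\pi,\\
I_p(r)&=\int r\,|\nabla\varphi_p'(r)|^2\,d\pi=\int r^{2p-3}|\nabla r|^2\,d\pi,\\
S_p(r)&=\int r\,\varphi_p'(r)^2\,d\pi-\Big(\int r\,\varphi_p'(r)\,d\pi\Big)^2 .
\end{aligned}\tag{1.1}
$$

The Otto–Wasserstein gradient flow of $D_p$ dissipates it at the rate $I_p$. The spherical Hellinger–Kantorovich (SHK) flow adds birth and death, and dissipates it at the rate $\alpha I_p+\beta S_p$, where $\alpha,\beta>0$. The corresponding Łojasiewicz inequalities are

$$I_p\ge c\,D_p, \tag{Ł-W}$$

$$\alpha I_p+\beta S_p\ge c\,D_p . \tag{Ł-SHK}$$

Mielke and Zhu (2025) study these inequalities across the whole family. Two of their statements are our starting point.

- In their Section 3.1, (BE) is said to imply (Ł-W) with $c=2\kappa$ for all $p\in[1,2]$.
- In their Section 4, (Ł-SHK) is obtained with the larger of the constants of the two pure geometries. They also prove that the pure spherical Hellinger constant is zero for $p>1/2$, so their bound does not improve with $\beta$ in that range.

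**Two different dissipations.** The first statement is deduced from the convex Sobolev inequalities of Arnold et al. (2001). Those inequalities involve $\int\varphi''(r)|\nabla r|^2d\pi$, the dissipation along the linear Fokker–Planck equation. The inequality (Ł-W) involves $\int r\varphi''(r)^2|\nabla r|^2d\pi$, and the two agree only for KL. For $p>1$, the extra factor $r^{p-1}$ helps where $r>1$ and hurts where $r<1$. The validity of (Ł-W) with $c=2\kappa$ depends on the balance between these effects.

**Overview of the main results.** We answer the following question.

> For which $p$ does (BE) imply the Łojasiewicz inequality with the constant $2\kappa$ in the Otto–Wasserstein geometry? For which $p$ can it imply the constant $2\alpha\kappa+2\beta$ in the SHK geometry?

Linearization at a Gaussian target shows that neither constant can be increased. Table 1 gives the answer.

| Exponent | Best constant in (Ł-W) under (BE) | (Ł-SHK) with $c=2\alpha\kappa+2\beta$ |
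|---|---|---|
| $p<1$ | $0$ | fails for every $\beta>0$ |
| $p=1$ | $2\kappa$ (classical) | fails for every $\beta>0$ |
| $1<p<14/11$ | $2\kappa$, with a quadratic remainder | holds for small $\beta/(\alpha\kappa)$, fails for large $\beta/(\alpha\kappa)$ |
| $p=14/11$ | $2\kappa$ | fails for every $\beta>0$ |
| $p>14/11$ | strictly between $0$ and $2\kappa$ | fails for every $\beta>0$ |

*Table 1. Summary of Theorem 3.1, Proposition 3.7 and Theorem 4.1. The positive statements hold for all targets satisfying (BE), in every dimension. All failures occur for the Gaussian on the line.*

The counterexamples come from a fourth-order expansion at the equilibrium. Most of the work goes into showing that no density, however far from equilibrium, violates the inequality for $1<p\le14/11$. At $p=14/11$ the deficit vanishes to fourth order, so no loss is allowed at that order. We treat this endpoint directly. We then show that a counterexample for any $p\in(1,14/11)$ would produce one at the endpoint.

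We do not determine the best constant for $p>14/11$, or the largest admissible ratio $\beta/(\alpha\kappa)$.

**Other related works.** The Otto–Wasserstein flow of $D_p$ is a weighted porous medium equation when $p>1$. Dolbeault, Gentil, Guillin and Wang (2008) and Dolbeault, Nazaret and Savaré (2008) obtain algebraic decay estimates for such equations. For $p=2$ and log-concave targets, Chewi et al. (2020, Theorem 2) prove exponential decay. Under (BE), their result gives the rate $\kappa/4$ in our normalization.

Kondratyev and Vorotnikov (2019) prove SHK entropy production inequalities on bounded domains, for uniformly integrable families of densities. Carrillo et al. (2024) treat the pure spherical Hellinger flow. For the KL energy, see Liero et al. (2025) on Gaussian solutions and Crucinio and Pathiraja (2026) on log-concave ones. To our knowledge, no valid proof of the constant $2\kappa$ for an exponent $p>1$ has been published.

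Several of our tools come from earlier work. Lemma 2.2 is a convenient form of the refinement of Beckner's (1989) inequality by Arnold and Dolbeault (2005). Expansion around constants is a standard way to locate symmetry breaking; see Bou Dagher and Dolbeault (2022). Splitting off the affine part of a function and estimating the remainder by the logarithmic Sobolev inequality follows the stability analysis of Brigati, Dolbeault and Simonov (2023). Differentiation in the exponent is used for another family of inequalities by Dolbeault, Gentil, Guillin and Wang (2008, Proposition 2.2).

**Organization of the paper.** Section 2 collects known tools. Section 3 treats the Otto–Wasserstein geometry and Section 4 the SHK geometry. Appendix A proves two inequalities in one real variable.

**Notation.** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and $\|\cdot\|$ for the norm of $L^2(\gamma)$. Integrals without a measure are taken with respect to $\gamma$. Throughout,
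$$p_*=\tfrac{14}{11},\qquad \delta=p-1,\qquad s=p-\tfrac12,\qquad q=2p-1 .$$
A probability density is *admissible* if it is Lipschitz and lies between two positive constants. We state all inequalities for admissible densities. For $p>1$ they extend by approximation to all probability densities with $r^s\in H^1(\pi)$. Indeed, $1/s<p/s<2$, so the functionals (1.1) are continuous functions of $r^s\in H^1(\pi)$.

## 2 Preliminaries

### 2.1 Reduction to the Gaussian target

The contraction theorem of Caffarelli (2000) states that, under (BE), there is a $\kappa^{-1/2}$-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$ with $T_\#\gamma=\pi$. The chain rule gives the following consequence.

**Lemma 2.1 (The Gaussian is the worst target).** *Assume (BE), and let $r$ be admissible for $\pi$. Then $r\circ T$ is admissible for $\gamma$ and has the same values of $D_p$ and $S_p$. Moreover, $I_p^\pi(r)\ge\kappa\, I_p^\gamma(r\circ T)$.*

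In all proofs we may therefore take $\pi=\gamma$ and $\kappa=1$.

After a rotation, any Lipschitz function can be written as $u=m+\varepsilon x_1+v$, where $m\in\mathbb R$, $\varepsilon\ge0$, and $v$ is orthogonal to the affine functions. The Hermite expansion gives

$$\|u\|^2=m^2+\varepsilon^2+\|v\|^2,\qquad \|\nabla u\|^2=\varepsilon^2+\|\nabla v\|^2,\qquad \|\nabla v\|^2\ge2\|v\|^2. \tag{2.1}$$

We also use the logarithmic Sobolev inequality of Gross (1975), $\operatorname{Ent}_\gamma(w^2)\le2\|\nabla w\|^2$.

### 2.2 Power entropies and a refined Beckner inequality

For an admissible density, $\int r^a=1+a(a-1)D_a(r)$. The map $a\mapsto D_a(r)$ is convex, because $\varphi_a(t)=\int_1^t(t-z)z^{a-2}dz$. For $p\ne1$ we have

$$S_p=\frac{\int r^q-(\int r^p)^2}{\delta^2}=2D_p-\frac{2q}{\delta}(D_p-D_q)-p^2D_p^2 . \tag{2.2}$$

Since $S_p\ge0$, it follows for $p>1$ that

$$2qD_q\ge2pD_p+p^2\delta D_p^2 . \tag{2.3}$$

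**Lemma 2.2 (After Arnold and Dolbeault).** *For $\pi=\gamma$ and $1<p\le3/2$,*
$$I_p\ge2D_q+\frac{2\delta(1-2\delta)D_q^2}{1+\frac43\delta qD_q}.$$

*Proof.* Let $r_t$ be the Ornstein–Uhlenbeck evolution of $r$, and put $E(t)=D_q(r_t)$ and $I(t)=I_p(r_t)$. Then $E'=-I$, and both quantities tend to zero as $t\to\infty$. Bochner's formula and integration by parts give

$$-\tfrac12I'=I+\int r_t^{q-2}\Big|\nabla^2r_t+(q-2)\frac{\nabla r_t\otimes\nabla r_t}{r_t}\Big|^2+\delta(1-2\delta)\int r_t^{q-4}|\nabla r_t|^4 .$$

In particular, $I\ge2E$. By Cauchy–Schwarz, the last integral is at least
$$\frac{I^2}{\int r_t^q}\ge\frac{-2EE'}{1+2\delta qE}.$$
Integrating in time, we obtain
$$I_p-2D_q\ge4\delta(1-2\delta)\int_0^{D_q}\frac{z\,dz}{1+2\delta qz}.$$
Now apply Jensen's inequality with the probability density $2z/D_q^2$ on $[0,D_q]$, whose mean is $\frac23D_q$. ∎

## 3 Otto–Wasserstein gradient flows: the threshold $14/11$

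**Theorem 3.1 (Exact range of the Bakry–Émery constant).**

*(a) Assume (BE) and $1\le p\le14/11$. Then every admissible density satisfies*
$$I_p\ge\kappa\big(2D_p+\tau_pD_p^2\big),\qquad \tau_p=\tfrac1{50}\min\{p-1,\tfrac{14}{11}-p\}. \tag{3.1}$$

*(b) Let $p\in\mathbb R$, $d=1$ and $\pi=\gamma$. There are admissible densities along which $0<D_p\to0$ and*
$$I_p=2D_p+\big((p-1)(14-11p)+o(1)\big)D_p^2 .$$

*Consequently, (Ł-W) holds with $c=2\kappa$ for all targets satisfying (BE) if and only if $1\le p\le14/11$.*

On $[1,p_*]$ we have $(p-1)(14-11p)\le150\,\tau_p$. The coefficient $\tau_p$ is therefore optimal up to a factor $150$, and no quadratic remainder is possible at either endpoint.

**Corollary 3.2 (Decay at the optimal rate).** *Assume (BE) and $1<p\le14/11$. Let $(r_t)_{t\ge0}$ be probability densities with $r_t^s\in H^1(\pi)$ for almost every $t$. Suppose that $t\mapsto D_p(r_t)$ is locally absolutely continuous on $[0,\infty)$ with derivative $-I_p(r_t)$. Then*
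$$D_p(r_t)\le\frac{D_p(r_0)}{e^{2\kappa t}+\frac12\tau_pD_p(r_0)(e^{2\kappa t}-1)} .$$

*Proof.* As long as $D_p>0$, inequality (3.1) gives $(1/D_p)'\ge\kappa(2/D_p+\tau_p)$. Integrate this inequality. ∎

We prove part (b) of the theorem in Section 3.1, and part (a) in Sections 3.2 and 3.3.

### 3.1 A fourth-order obstruction

We carry out the calculation for a general entropy generator.

**Proposition 3.3 (Expansion at the Gaussian).** *Let $\varphi$ be $C^5$ near $1$, with $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$. Put $A=\varphi'''(1)$ and $B=\varphi^{(4)}(1)$, and define $D,I,S$ by (1.1) with $\varphi$ in place of $\varphi_p$. For each $a\in\mathbb R$ there are admissible densities $r_\varepsilon$ on $(\mathbb R,\gamma)$ such that $2D=\varepsilon^2+O(\varepsilon^4)$ and*

$$
\begin{aligned}
I-2D&=\Big[2\big(a+1+\tfrac32A\big)^2+\tfrac34(B-2A^2)-2(1+A)^2\Big]\varepsilon^4+O(\varepsilon^5),\\
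S-2D&=\Big[(6+4A)a+\tfrac12A^2+2A-1+\tfrac34B\Big]\varepsilon^4+O(\varepsilon^5).
\end{aligned}
$$

*Proof.* Let $\hat x$ be $x$ truncated to $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$, and set
$$r_\varepsilon=1+h,\qquad h=\varepsilon\hat x+a\varepsilon^2\Big(\hat x^2-\int\hat x^2\Big).$$
Then $\int h=0$ and $\|h\|_\infty\to0$. The truncation changes the integrals below by less than any power of $\varepsilon$. Up to $O(\varepsilon^5)$,

$$\int h^2=\varepsilon^2+2a^2\varepsilon^4,\qquad\int h^3=6a\varepsilon^4,\qquad\int h^4=3\varepsilon^4,$$

$$\int h'^2=\varepsilon^2+4a^2\varepsilon^4,\qquad\int hh'^2=4a\varepsilon^4,\qquad\int h^2h'^2=\varepsilon^4 .$$

The assertion follows by inserting these values into the Taylor expansions

$$
\begin{aligned}
2\varphi(r)&=h^2+\tfrac A3h^3+\tfrac B{12}h^4+O(|h|^5),\\
r\varphi''(r)^2&=1+(1+2A)h+(A^2+2A+B)h^2+O(|h|^3),\\
r\varphi'(r)^2&=h^2+(1+A)h^3+\big(A+\tfrac{A^2}4+\tfrac B3\big)h^4+O(|h|^5),\\
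r\varphi'(r)&=h+\big(1+\tfrac A2\big)h^2+O(|h|^3).\qquad∎
\end{aligned}
$$

The constant $2\kappa$ thus requires
$$B\ge2A^2+\tfrac83(1+A)^2 .$$
At the point $1$, the condition of Arnold et al. (2001) is only $B\ge2A^2$. The additional term vanishes for KL, where $A=-1$.

*Proof of Theorem 3.1(b).* For $\varphi_p$ we have $A=p-2$ and $B=(p-2)(p-3)$. With $b=a-(4-3p)/2$, Proposition 3.3 becomes

$$
\begin{aligned}
I_p-2D_p&=\big[2b^2+\tfrac14(p-1)(14-11p)\big]\varepsilon^4+O(\varepsilon^5),\\
S_p-2D_p&=\big[2(2p-1)b-\tfrac14(p-1)(19p-10)\big]\varepsilon^4+O(\varepsilon^5).
\end{aligned}\tag{3.2}
$$

Choose $b=0$ and use $\varepsilon^4=(4+o(1))D_p^2$. ∎

### 3.2 The endpoint $p=14/11$

In this subsection $p=14/11$, so $\delta=3/11$ and $s=17/22$. Put $L=1/s=22/17$.

The substitution $u=(r^s-1)/s$ turns $I_p$ into $\|\nabla u\|^2$. We define the non-quadratic part of the entropy in this variable, and its Moreau envelope, by

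$$N(u)=u^2-2\varphi_p\big((1+su)^{1/s}\big)\quad(u>-L),\qquad \mathcal M(y)=\inf_{u>-L}\big\{N(u)+(u-y)^2\big\}.$$

The next lemma is proved in Appendix A.

**Lemma 3.4 (Two scalar inequalities).**

*(a) Define $N_1:\mathbb R\to\mathbb R$ by $N_1(0)=N_1'(0)=0$ and*
$$N_1''(u)=\max\big\{-\tfrac1{60},\min\{\tfrac u{11},\tfrac1{60}\}\big\}.$$
*Then $N\ge N_1$ on $(-L,\infty)$.*

*(b) For all $y\in\mathbb R$,*
$$\tfrac12\Big(e^{y/22}\mathcal M(y)+e^{-y/22}\mathcal M(-y)\Big)\ge\frac{19}{2904}\,y^4\Big(1+\frac{y^2}{10}-\frac{y^4}{160}\Big).$$

**Proposition 3.5 (Endpoint inequality).** *For $\pi=\gamma$ and $p=14/11$, every admissible density satisfies $I_p\ge2D_p$.*

*Proof.* Suppose that $I_p(r_0)<2D_p(r_0)$. Then $r_0$ is not constant.

*Step 1: removing the mass constraint.* For an arbitrary $Z>0$, put $r=Zr_0$, $f=r^s$ and $u=(f-1)/s$. Then
$$\|\nabla u\|^2=Z^{2p-1}I_p(r_0),\qquad \int\varphi_p(r)-\varphi_p(Z)=Z^pD_p(r_0).$$
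Write $u=m+\varepsilon x_1+v$ as in (2.1), and let
$$J=\varepsilon^2+2\|v\|^2 ,$$
so that $0<J\le\|\nabla u\|^2$. Our assumption gives

$$Z^{-\delta}J+2\varphi_p(Z)<2\int\varphi_p(r)=m^2+\varepsilon^2+\|v\|^2-\int N(u). \tag{3.3}$$

If $Z\le1$, the left side is at least $J$. If $Z=e^t>1$, then $2\varphi_p(Z)\ge t^2$, so the left side is at least $J-\delta Jt+t^2\ge J-\delta^2J^2/4$. Hence, for every choice of $Z$,

$$\|v\|^2+\int N(u)-m^2<\frac9{484}J^2 . \tag{3.4}$$

We use (3.4) for two different values of $Z$.

*Step 2: a priori bounds.* First choose $Z$ so that $\int f=1$, that is, $m=0$. Put $y=\varepsilon x_1$.

The function $N_1$ is odd and satisfies $N_1''\ge-1/60$. Moreover, $N_1'(y)$ is a $1$-Lipschitz function of $y^2/22$, so its standard deviation is at most $\sqrt2\,\varepsilon^2/22$. Since $\int v=0$, Lemma 3.4(a) gives
$$\int N(u)\ge\int N_1(y)+\int N_1'(y)v-\frac{\|v\|^2}{120}\ge-\frac{\sqrt2}{22}J\|v\|-\frac{\|v\|^2}{120}.$$
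By (3.4), the number $\chi=22\|v\|/J$ satisfies $\frac{119}{120}\chi^2-\sqrt2\chi<9$. Thus $\chi<3.81$, and

$$\|v\|<0.174\,J. \tag{3.5}$$

Next we use $u+L>0$. The function $|x_1|$ has mean below $0.798$ and standard deviation below $0.603$. Expanding the inequality $\int(u+L)(|x_1|-x_1)\ge0$ therefore gives

$$\varepsilon\le1.033+0.603\,\|v\|. \tag{3.6}$$

To exclude large $J$, combine (3.3) with the Cauchy–Schwarz bound $\int r^p\le Z^{1/2}\|f\|$. This yields
$$J<\frac2{p\delta}Z^s\big(\|f\|-Z^s\big)\le\frac{\|f\|^2}{2p\delta}=\frac{121}{84}+\frac{289}{336}\big(\varepsilon^2+\|v\|^2\big).$$
Hence $\|v\|^2<121/84$, and (3.6) gives $J<7$.

On the other hand, (3.5) and (3.6) imply
$$J\le(1.033+0.105J)^2+2(0.174J)^2 .$$
This inequality is false at $J=1.6$ and at $J=7$, where the right side is below $1.598$ and $6.1$, respectively. By convexity it is false on all of $[1.6,7]$. Therefore $J<1.6$ and $\varepsilon<1.201$.

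Finally, (3.5) gives $J\le\varepsilon^2+0.0606J^2$. It follows that $J\le1.108\,\varepsilon^2$, then that $J\le\varepsilon^2(1+0.075\,\varepsilon^2)$, and hence that

$$J^2\le\varepsilon^4(1+0.16\,\varepsilon^2). \tag{3.7}$$

*Step 3: choosing the scale.* Replace $f$ by $\lambda f$ with $\lambda\ge1$. This replaces $(m,\varepsilon,v)$ by $((\lambda-1)L,\lambda\varepsilon,\lambda v)$ and preserves (3.7). Since $0.03L>(1.03\cdot1.201)^2/44$, there is a $\lambda\in(1,1.03)$ for which the new quantities satisfy
$$m=\frac{\varepsilon^2}{44},\qquad\varepsilon^2<1.54 .$$

With the new $\varepsilon$, put $y=\varepsilon x_1$ again. Since $\|v\|^2=\|u-y-2m\|^2-m^2$, we have

$$
\begin{aligned}
\|v\|^2+\int N(u)-m^2&\ge\int\mathcal M(y+2m)-2m^2\\
&=e^{-\varepsilon^2/968}\int e^{y/22}\mathcal M(y)-\frac{2\varepsilon^4}{1936}.
\end{aligned}
$$

The equality is the formula for translating a Gaussian of variance $\varepsilon^2$ by $2m=\varepsilon^2/22$.

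The law of $y$ is symmetric, and its fourth, sixth and eighth moments are $3\varepsilon^4$, $15\varepsilon^6$ and $105\varepsilon^8$. Lemma 3.4(b) and $\varepsilon^2<1.54$ give
$$\int e^{y/22}\mathcal M(y)\ge\frac{38\,\varepsilon^4}{1936}\Big(1+\frac{\varepsilon^2}2-\frac{7\varepsilon^4}{32}\Big)\ge\frac{38\,\varepsilon^4}{1936}(1+0.16\,\varepsilon^2).$$
In the same range of $\varepsilon$,
$$38\Big(1-\frac{\varepsilon^2}{968}\Big)(1+0.16\,\varepsilon^2)-2\ge36(1+0.16\,\varepsilon^2).$$
Together with (3.7), these estimates yield
$$\|v\|^2+\int N(u)-m^2\ge\frac9{484}\varepsilon^4(1+0.16\,\varepsilon^2)\ge\frac9{484}J^2 .$$
This contradicts (3.4). ∎

### 3.3 Exponents below the endpoint

We now vary the exponent while keeping $r^s$ fixed up to a multiplicative constant. Let $f$ be a nonconstant Lipschitz function lying between two positive constants. Define
$$r_p=\frac{f^{1/s}}{\int f^{1/s}},\qquad R(p)=\frac{2D_p(r_p)}{I_p(r_p)}=\frac{2s^2\,\|f\|_{L^{1/s}(\gamma)}^2\,D_p(r_p)}{\|\nabla f\|^2}. \tag{3.8}$$
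The density $r_p$ violates $I_p\ge2D_p$ exactly when $R(p)>1$.

**Lemma 3.6 (Monotonicity near violations).** *Let $1<p\le14/11$ and $D=D_p(r_p)$. If*
$$I_p(r_p)\le2D+\tfrac1{50}\delta D^2, \tag{3.9}$$
*then $(\log R)'(p)\ge D/40$.*

*Proof.* Write $r=r_p$, and set
$$H=D_1(r),\qquad D'=\partial_aD_a(r)\big|_{a=p},\qquad\Gamma=D-D_q(r).$$
Direct differentiation gives
$$\partial_pr_p=-\frac rs(\log r-H),\qquad\partial_p\log\|f\|_{L^{1/s}}=-H,\qquad\int r^p\log r=2sD+p\delta D' .$$
It follows that
$$\frac d{dp}D_p(r_p)=D'-\frac{2sD+p\delta D'-H(1+p\delta D)}{s\delta}.$$
Inserting this into the logarithmic derivative of (3.8), we obtain
$$2s\delta D\,(\log R)'=2H(1-\delta^2D)-2D-\delta D' .$$
The exponent $p$ is the midpoint of $1$ and $q$. Convexity of $a\mapsto D_a(r)$ therefore gives $H\ge D+\Gamma$ and $\delta D'\le-\Gamma$. Provided $\delta^2D\le1$, we conclude that

$$2s\delta D\,(\log R)'\ge(3-2\delta^2D)\Gamma-2\delta^2D^2 . \tag{3.10}$$

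We next bound $D$. Combining (2.3), the inequality $2D_q\le I_p$ and (3.9) gives $(p^2-q/50)D\le2$. Since $q\le p^2$ and $\delta/p^2\le33/196$, we get
$$\delta D<0.35,\qquad\delta^2D<0.1,\qquad D_q\le\tfrac12I_p\le1.004\,D .$$
As $1-2\delta\ge5/11$ and $q\le17/11$, these bounds imply
$$\frac{1-2\delta}{1+\frac43\delta qD_q}\ge0.26 .$$
Lemma 2.2 and (3.9) now yield
$$\Gamma\ge0.26\,\delta D_q^2-0.01\,\delta D^2 .$$
If $\Gamma<0.21\,\delta D^2$, then $D_q>0.926\,D$, and the last display gives $\Gamma>0.21\,\delta D^2$. This contradiction shows that $\Gamma\ge0.21\,\delta D^2$.

Finally, (3.10) and $2s\le17/11$ give
$$(\log R)'\ge\tfrac{11}{17}\big(2.8\cdot0.21-\tfrac6{11}\big)D\ge\tfrac1{40}D.\qquad∎$$

*Proof of Theorem 3.1(a).* The case $p=1$ is the logarithmic Sobolev inequality, and the case $p=p_*$ is Proposition 3.5.

Suppose that a density $r$ violates (3.1) at some $p_0\in(1,p_*)$. Take $f=r^{p_0-1/2}$, so that $r_{p_0}=r$. Write $D(p)=D_p(r_p)$ and $D_0=D(p_0)$. Then
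$$\frac1{R(p_0)}<1+\tfrac12\tau_{p_0}D_0 .$$
Condition (3.9) is equivalent to $1/R(p)\le1+\delta D(p)/100$, so it holds strictly at $p_0$.

Suppose that (3.9) holds on $[p_0,p_1]$, where $p_1\le p_*$. By Lemma 3.6, $R$ increases on this interval. The norm $\|f\|_{L^{1/s}}$ is nonincreasing in $p$, so (3.8) shows that $s^2D(p)$ increases. Since $\delta/s^2$ increases for $p<3/2$, so does $\delta D(p)$. Hence (3.9) is still strict at $p_1$. By continuity, it holds on all of $[p_0,p_*]$.

On this interval, $D(p)\ge(11/17)^2D_0\ge0.4\,D_0$. Integrating the bound of Lemma 3.6 gives
$$\log R(p_*)>-\tfrac12\tau_{p_0}D_0+\tfrac1{100}(p_*-p_0)D_0\ge0 .$$
This contradicts Proposition 3.5. ∎

### 3.4 What remains outside the interval

Let $c_p$ be the largest number such that (BE) implies $I_p\ge\kappa c_pD_p$ in every dimension. Theorem 3.1 says that $c_p=2$ on $[1,14/11]$ and that $c_p<2$ elsewhere. Above the threshold the inequality survives with a smaller constant.

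**Proposition 3.7 (Other exponents).** *We have $c_p=0$ for $p<1$, and*
$$c_p\ge\frac{2p}{2p-1}\quad\text{for }1<p\le\tfrac32,\qquad c_p\ge\frac{4p}{(2p-1)^2}\quad\text{for }p\ge\tfrac32 .$$

*Proof.* The quantity
$$a\varphi_a(t)=t\int_1^tz^{a-2}dz-(t-1)$$
is nondecreasing in $a$. For $1<p\le3/2$, Lemma 2.2 therefore gives $I_p\ge2D_q\ge(2p/q)D_p$.

For $p\ge3/2$ we have $\int_1^tz^{p-2}dz\le t^{s-1}(t-1)$ for all $t>0$. Hence $(t^s-1)(t-1)$ dominates $p\varphi_p(t)$. It also dominates $(t-1)^2$, since $s\ge1$. Thus $C=\operatorname{Cov}_\gamma(r^s,r)$ satisfies $C\ge pD_p$ and $C\ge\operatorname{Var}_\gamma r$. The Cauchy–Schwarz and Poincaré inequalities give
$$pD_p\le C\le\operatorname{Var}_\gamma(r^s)\le s^2I_p .$$

For $p<1$, take $d=1$ and put $U(t)=\int_{1/2}^tz^{p-3/2}dz$. Let $r=1/2$ on $\{x\le\ell\}$ and $r=K$ on $\{x\ge\ell+1\}$, with $U(r)$ affine in between. Choose $K$ so that $\int r=1$. Then $1\le K\le1/\gamma(x>\ell+1)$, and $U(K)^2\le C_pK^\sigma$ for some $\sigma=\sigma(p)<1$. As $\ell\to\infty$,
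$$I_p\le C_pK^\sigma\gamma(x>\ell)\to0,$$
whereas $D_p\ge\frac12\varphi_p(\frac12)$. ∎

For the $\chi^2$-divergence, this gives $8/9\le c_2<2$.

## 4 Spherical Hellinger–Kantorovich gradient flows

For $p>1/2$, the dissipation $S_p$ alone controls no positive multiple of $D_p$ (Mielke and Zhu, 2025, Section 4.1). Adding the optimal constants of the two pure geometries therefore gives at most $2\alpha\kappa$. In the interior of the range of Theorem 3.1, a weak reaction term nevertheless contributes its full linearized rate $2\beta$.

**Theorem 4.1 (When the linearized rates add globally).**

*(a) For each $p\in(1,14/11)$ there is a $\theta_p>0$, depending only on $p$, with the following property. If (BE) holds and $0<\beta\le\theta_p\alpha\kappa$, then every admissible density satisfies*
$$\alpha I_p+\beta S_p\ge(2\alpha\kappa+2\beta)D_p . \tag{4.1}$$

*(b) Let $p\in\mathbb R$, let $\pi$ be the Gaussian on $\mathbb R$ with variance $1/\kappa$, and put $\theta=\beta/(\alpha\kappa)>0$. Then (Ł-SHK) fails for every $c>2\alpha\kappa+2\beta$. If (4.1) holds for all admissible densities, then*
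$$2(2p-1)^2\theta^2+(p-1)(19p-10)\,\theta\le(p-1)(14-11p), \tag{4.2}$$
*and in particular $1<p<14/11$.*

By (2.2), part (a) requires control of $D_p-D_q$, a quantity of third order at the equilibrium. The next lemma estimates such quantities.

**Lemma 4.2 (Cubic terms).** *Let $\Psi$ be a continuous function on an interval, with*
$$|\Psi(u)|\le Ku^2,\qquad|\Psi(u)-ku^3|\le Ku^4$$
*for constants $k$ and $K$. Let $u=m+\varepsilon x_1+v$ be as in (2.1), with values in that interval. Put $I=\|\nabla u\|^2$, and assume that $I\le K$ and $|m|\le KI$. For each $\eta>0$ there is a $C_\eta$, depending only on $\eta,k,K$, such that*
$$\Big|\int\Psi(u)\Big|\le\eta\|\nabla v\|^2+C_\eta I^2 .$$

*Proof.* Below, $C$ depends only on $k$ and $K$. Put $y=\varepsilon x_1$ and $w=m+v$. Treating separately the cases $\max\{|y|,|w|\}\le1$ and $\max\{|y|,|w|\}>1$, we find
$$|\Psi(y+w)-ky^3|\le C\big(y^4+y^2|w|+w^2\min\{|w|,1\}\big).$$
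For $0<\eta<1$, let $E=\{|w|>\eta\}$. Since $\int y^3=0$ and $\varepsilon^2\le I$, we obtain
$$\Big|\int\Psi(u)\Big|\le C\Big(\frac{I^2}\eta+\eta\|w\|^2+\int_Ew^2\Big).$$
Here $\|w\|^2\le K^2I^2+\|\nabla v\|^2\le CI$, and hence $\gamma(E)\le CI/\eta^2$.

If $\gamma(E)>e^{-1/\eta}$, then $I$ is bounded below in terms of $\eta,k,K$. In that case $\int_Ew^2\le CI\le C_\eta I^2$.

Otherwise, the function $g=\mathbf 1_E/\eta$ satisfies $\int e^g\le2$. The entropy inequality $\int gw^2\le\operatorname{Ent}_\gamma(w^2)+\|w\|^2\log\int e^g$ and the logarithmic Sobolev inequality then give
$$\int_Ew^2\le\eta\big(2\|\nabla v\|^2+\|w\|^2\big).$$
In both cases the assertion follows after replacing $\eta$ by a sufficiently small multiple of itself. ∎

*Proof of Theorem 4.1.* (a) Take $\pi=\gamma$, and write $D=D_p$, $I=I_p$ and $G=I-2D$. All constants below depend only on $p$. Theorem 3.1 gives $G\ge\tau_pD^2$ with $\tau_p>0$. It suffices to prove

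$$2D-S_p\le CG. \tag{4.3}$$

Indeed, (4.3) implies $I+\theta S_p\ge(2+2\theta)D$ for $0\le\theta\le1/C$, and Lemma 2.1 then gives (4.1).

If $G\ge D$, then (4.3) follows from $S_p\ge0$. So assume that $G<D$. Then $2D\le I\le3D$ and $D\le1/\tau_p$.

Write $u=(r^s-1)/s=m+\varepsilon x_1+v$, so that $I=\|\nabla u\|^2$. We have $m=-(1-s)D_s(r)$. Comparing the generators near $0$, $1$ and $\infty$ shows that $\varphi_s\le C\varphi_p$, and hence $|m|\le CI$.

With $r(u)=(1+su)^{1/s}$, consider the functions
$$\Psi_1(u)=u^2-2\varphi_p(r(u)),\qquad\Psi_2(u)=\varphi_p(r(u))-\varphi_q(r(u))$$
on $(-1/s,\infty)$. Both are smooth and $O(|u|^3)$ at zero, bounded near $-1/s$, and $O(u^2)$ at infinity. Lemma 4.2 therefore applies to both.

For $\Psi_1$, the lemma and (2.1) give
$$G=\|\nabla v\|^2-\|v\|^2-m^2+\int\Psi_1(u)\ge\tfrac14\|\nabla v\|^2-CD^2 .$$
For $\Psi_2$, the lemma then gives
$$D_p-D_q\le\|\nabla v\|^2+CD^2\le4G+CD^2 .$$
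By (2.2) and $D^2\le G/\tau_p$, we conclude that
$$2D-S_p=\frac{2q}\delta(D_p-D_q)+p^2D^2\le CG .$$

(b) By scaling we may take $\kappa=1$. Along the densities of Proposition 3.3, both $I_p/D_p$ and $S_p/D_p$ tend to $2$. This excludes every constant larger than $2\alpha+2\beta$. Inserting (3.2) with $b=-\theta(2p-1)/2$ into (4.1) gives (4.2).

It remains to check that (4.2) forces $1<p<14/11$.

- If $p=1$ or $p\ge14/11$, the left side is positive and the right side is not.
- If $p\le10/19$, the left side is nonnegative and the right side is negative.
- If $10/19<p<1$, then $0<19p-10\le9(2p-1)$. Minimizing over $\theta$ shows that the left side is at least $-\frac{81}8(1-p)^2$. The right side is less than $-11(1-p)^2$.

Thus (4.2) fails in all three cases. ∎

## Appendix A. Further proofs and technical results

Here $p=14/11$, $s=17/22$ and $L=22/17$. For $u>-L$, put $f=1+su$ and $w=f^{-6/17}$. Then
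$$N(u)=u^2-\tfrac{121}{21}\Big(f^{28/17}-\tfrac{14}{11}f^{22/17}+\tfrac3{11}\Big).$$
We have $N(0)=N'(0)=0$ and

$$N''(u)=\tfrac13(w-1)(5w-6),\qquad N^{(k+2)}(u)=\frac{(-1)^k(a_kw^2-b_kw)}{3\,(22f)^k}\quad(k\ge1), \tag{A.1}$$

where
$$a_k=5\prod_{j=0}^{k-1}(12+17j),\qquad b_k=11\prod_{j=0}^{k-1}(6+17j).$$
The Taylor polynomial of $N$ of degree five at zero is therefore
$$T_5(u)=\frac{u^3}{66}+n_4u^4-n_5u^5,\qquad n_4=\frac{37}{5808},\qquad n_5=\frac{161}{31944}.$$

*Proof of Lemma 3.4(a).* By (A.1), $N''\ge-1/60$ everywhere, and $N''$ is increasing on $[0,\infty)$.

For $u\le11/60$ we have $w\ge120/137>1518/1740=b_2/a_2$, so $N^{(4)}>0$ there. Hence $N''(u)\ge u/11$ on $(-L,11/60]$.

Together these facts give $N''\ge N_1''$. Integrating twice from zero proves the claim. ∎

*Proof of Lemma 3.4(b).* Put $c_0=19/2904$, and write $[F]_{\rm ev}(y)=\frac12(F(y)+F(-y))$ for the even part of a function.

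*Step 1: a polynomial minorant.* On $(-L,2]$ we have $w>0.71$, while $a_5/b_5>1.57$. Thus $N^{(7)}<0$ there, and the function
$$\frac{N(u)-T_5(u)}{u^6}=\frac1{120}\int_0^1(1-t)^5N^{(6)}(tu)\,dt$$
is decreasing on this interval. Since $N(2)=0.15245\ldots$ and $T_5(2)=0.06185\ldots$, its value at $2$ exceeds $1/720$. Therefore

$$N(u)\ge P(u):=\frac{u^3}{66}+W(u)\quad\text{on }(-L,2],\qquad W(u):=n_4u^4-n_5u^5+\frac{u^6}{720}. \tag{A.2}$$

We have $W''(u)=u^2(12n_4-20n_5u+u^2/24)$ and $400n_5^2<2n_4$. Hence $W$ is convex and nonnegative on $\mathbb R$.

*Step 2: the range $|y|\le\sqrt3$.* Since $N$ increases on $[0,\infty)$, the infimum defining $\mathcal M(y)$ may be restricted to $u\le2$. Put $z=u-y$, so that $z>-3.03$, and set
$$a=1+\frac y{22},\qquad b=P'(y)=y^2g(y),\qquad g(y)=\frac1{22}+4n_4y-5n_5y^2+\frac{y^3}{120}.$$
By (A.2) and the convexity of $W$,
$$N(u)+z^2\ge P(y)+bz+az^2+\frac{z^3}{66}.$$
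In the present range, $a+z/66>0.87$ and $g(y)\le\frac1{22}+4\sqrt3\,n_4<0.09$. If $z<0$, the sum of the last three terms can thus be negative only when $|z|<0.104\,y^2$. Using also $bz+az^2\ge-b^2/(4a)$, we obtain

$$\mathcal M(y)\ge P(y)-\frac{y^4g(y)^2}{4a}-2\cdot10^{-5}y^6 . \tag{A.3}$$

We multiply (A.3) by $e^{y/22}$ and estimate the even part of each term.

For the first term, note that $n_5y^2\le3n_5<1/66$. Hence

$$
\begin{aligned}
\big[e^{y/22}P\big]_{\rm ev}&=\cosh\tfrac y{22}\,\Big(n_4y^4+\frac{y^6}{720}\Big)+y^3\sinh\tfrac y{22}\,\Big(\frac1{66}-n_5y^2\Big)\\
&\ge\Big(n_4+\frac1{1452}\Big)y^4+0.001159\,y^6 .
\end{aligned}
$$

For the second term, $y^2\le3$ gives

$$
\begin{aligned}
[g^2]_{\rm ev}&=\Big(\frac1{22}-5n_5y^2\Big)^2+y^2\Big(4n_4+\frac{y^2}{120}\Big)^2\\
&\le\frac1{484}+y^2(-0.00164+0.00127\,y^2)\le0.009 .
\end{aligned}
$$

Since $e^{y/22}/a\le1+y^2/484$, it follows that
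$$\Big[e^{y/22}\frac{y^4g^2}{4a}\Big]_{\rm ev}\le\frac{y^4}{1936}+y^6(-0.000405+0.00032\,y^2).$$

The third term contributes at least $-0.000021\,y^6$.

The fourth-order coefficients add up exactly:
$$n_4+\frac1{1452}-\frac1{1936}=\frac{37+4-3}{5808}=c_0 .$$
We have thus shown that
$$\big[e^{y/22}\mathcal M\big]_{\rm ev}\ge c_0y^4+y^6(0.00154-0.00032\,y^2).$$
It remains to check that $0.00154-0.00032\,t\ge c_0(\frac1{10}-\frac t{160})$ for $0\le t\le3$. Both sides are affine in $t$. The right side is below $0.00066$ at $t=0$ and below $0.00054$ at $t=3$. The left side equals $0.00154$ and $0.00058$ at these points.

*Step 3: the range $|y|\ge\sqrt3$.* By symmetry, take $y\ge\sqrt3$. Put $k=L^3/66$, which is less than $0.033$.

By (A.2) and the monotonicity of $N$ on $[0,\infty)$, we have $N\ge-k$ everywhere and $N\ge k$ on $[L,\infty)$. Since $(\sqrt3-L)^2>2k$, this gives
$$\mathcal M(y)\ge k,\qquad\mathcal M(-y)\ge(y-L)^2-k .$$
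Consequently,
$$2\big[e^{y/22}\mathcal M\big]_{\rm ev}\ge e^{-y/22}(y-L)^2 .$$

The polynomial $1+y^2/10-y^4/160$ never exceeds $1.4$, and it is negative for $y\ge4.8$. It therefore suffices to prove that
$$\psi(y):=e^{-y/22}\frac{(y-L)^2}{y^4}\ge2.8\,c_0=0.01831\ldots\qquad\text{on }[\sqrt3,4.8].$$
The function $\log\psi$ is concave in $\log y$, so only the endpoints need to be checked. There we have $\psi(\sqrt3)>0.0196$ and $\psi(4.8)>0.0186$. ∎

## References

- A. Arnold and J. Dolbeault. Refined convex Sobolev inequalities. *J. Funct. Anal.* 225:337–351, 2005.
- A. Arnold, P. Markowich, G. Toscani and A. Unterreiter. On convex Sobolev inequalities and the rate of convergence to equilibrium for Fokker–Planck type equations. *Comm. Partial Differential Equations* 26:43–100, 2001.
- D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, Lecture Notes in Math. 1123, 177–206, 1985.
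- W. Beckner. A generalized Poincaré inequality for Gaussian measures. *Proc. Amer. Math. Soc.* 105:397–400, 1989.
- E. Bou Dagher and J. Dolbeault. Interpolation inequalities on the sphere and phase transition: rigidity, symmetry and symmetry breaking. arXiv:2210.16878, 2022.
- G. Brigati, J. Dolbeault and N. Simonov. On Gaussian interpolation inequalities. arXiv:2302.03926, 2023.
- L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214:547–563, 2000.
- J. A. Carrillo, Y. Chen, D. Z. Huang, J. Huang and D. Wei. Fisher–Rao gradient flow: geodesic convexity and functional inequalities. arXiv:2407.15693, 2024.
- S. Chewi, T. Le Gouic, C. Lu, T. Maunu and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. arXiv:2006.02509, 2020.
- F. R. Crucinio and S. Pathiraja. Preservation of log-concavity and convergence of Wasserstein–Fisher–Rao gradient flows. arXiv:2609.18118, 2026.
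- J. Dolbeault, I. Gentil, A. Guillin and F.-Y. Wang. $L^q$-functional inequalities and weighted porous media equations. *Potential Anal.* 28:35–59, 2008.
- J. Dolbeault, B. Nazaret and G. Savaré. On the Bakry–Emery criterion for linear diffusions and weighted porous media equations. *Commun. Math. Sci.* 6:477–494, 2008.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97:1061–1083, 1975.
- S. Kondratyev and D. Vorotnikov. Spherical Hellinger–Kantorovich gradient flows. *SIAM J. Math. Anal.* 51:2053–2084, 2019.
- M. Liero, A. Mielke, O. Tse and J.-J. Zhu. Evolution of Gaussians in the Hellinger–Kantorovich–Boltzmann gradient flow. arXiv:2504.20400, 2025.
- A. Mielke and J.-J. Zhu. Hellinger–Kantorovich gradient flows: global exponential decay of entropy functionals. arXiv:2501.17049, version of January 2025.
- F. Otto. The geometry of dissipative evolution equations: the porous medium equation. *Comm. Partial Differential Equations* 26:101–174, 2001.
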